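# The Weighted Nearest Euclidean Distance Matrix Problem on Evenly Spread Networks: Global Solution up to a Sharp Worst-Case Noise Level

Claude

*Autonomous unpublished manuscript*

**Abstract**

Sensor network localization leads to the problem of finding the nearest Euclidean distance matrix of embedding dimension $r\ge2$ when only the distances below a radio range $R$ are measured. We study this nonconvex problem for small $R$ and for $n$ sensors spread evenly over a smooth convex domain. If the errors in the squared distances, relative to $R^2$, are at most $c\sqrt R$, then the problem has a unique optimal solution. Shortest paths and one convex program compute it to any accuracy in polynomial time. The same holds with high probability for independent, centered, sub-Gaussian errors of constant relative size when $nR^{r+1}\ge C\log n$. For worst-case errors the order $\sqrt R$ is sharp in the following sense. At level $C\sqrt R$ there are data for which every optimal solution misstates some measured squared distance by a fixed fraction of $R^2$. The main tool is a rigidity estimate that remains valid for folded configurations.

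**AMS subject classifications.** 90C26, 90C25, 51K05, 74B20

**Keywords:** Euclidean distance matrix, sensor network localization, global optimality, geometric rigidity, shortest paths.

## 1 Introduction

Qi and Yuan [22] studied the nearest Euclidean Distance Matrix (EDM) of low embedding dimension. For complete data, their Lagrangian dual can certify global optimality. For missing data they turned to a penalty method, which reaches a stationary point. On networks with a short radio range it worked well, provided that it was started from shortest path distances. This leaves open whether the weighted problem on such networks can be solved globally, and up to what noise level. We answer these questions for evenly spread networks, throughout the range of worst-case noise levels in which the optimal solution respects the local geometry.

**(a) The problem.** For a configuration $X=(x_1,\dots,x_n)$ in $\mathbb R^r$, write $x_{ij}:=x_i-x_j$ and $Y(X)_{ij}:=|x_{ij}|^2$. The matrices $Y(X)$ form the set $\mathcal E^n(r)$. Let $P=(p_1,\dots,p_n)$ be the unknown positions. The *edges* are the ordered pairs in
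$$\mathcal B:=\{(i,j): i\ne j,\ |p_{ij}|\le R\},$$
and $H$ is the $0/1$ matrix of $\mathcal B$. Given measured squared distances $D_{ij}=D_{ji}$ on the edges, the problem is
$$v_p:=\min\ f(Y):=\|H\circ(Y-D)\|_F^2/2\quad\text{s.t.}\quad Y\in\mathcal E^n(r).\tag{1}$$
This is problem (6) of [22] under the unit ball rule. For general $H$ and $D$ it is NP-hard [23].

**(b) The network and the noise.** Fix $r\ge2$ and a bounded open convex set $\Omega_0\subset\mathbb R^r$ with $C^2$ boundary. Throughout, $c$ and $C$ are positive constants depending only on $r$ and $\Omega_0$.

We call $P\subset\Omega_0$ *$\delta$-even* if $\Omega_0$ has a partition into measurable sets $V_1,\dots,V_n$ of equal volume with $V_i\subset B(p_i,\delta R)$. Our standing assumption is that, for a sufficiently small $c$,
$$R\le c\quad\text{and}\quad P\text{ is }\delta\text{-even with }\delta\le c/\log(1/R).\tag{2}$$
By [15, Thm. 1.1], independent uniform points satisfy (2) with probability tending to one when $C(\log n)^{7/4}n^{-1/r}\le R\le c$. Polylogarithmic degrees are therefore enough.

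The data are
$$D_{ij}=|p_{ij}|^2+R^2\xi_{ij},\qquad \xi=\xi'+\xi'',\tag{3}$$
with $\xi'$ and $\xi''$ symmetric. The part $\xi'$ is arbitrary subject to $|\xi'_{ij}|\le\sigma_1$. The variables $\xi''_{ij}$, $i<j$, are independent and satisfy $\mathbb E\exp(t\xi''_{ij})\le\exp(t^2\sigma_2^2/2)$ for all real $t$, where $\sigma_2\le1$. The effective noise level is
$$\alpha:=\sigma_1+\sigma_2\sqrt{\log n/(nR^r)}.$$

**(c) Earlier guarantees.** Semidefinite relaxations [3] recover uniquely localizable networks from exact data [24]. For noisy data, the closest work is that of Javanmard and Montanari [17], who treat uniform points in a cube with $\sigma_2=0$. Their semidefinite estimator has Gram matrix error at most $C(nR^r)^5\sigma_1/R^2$, and at least $c\min\{\sigma_1/R^2,1\}$ in the worst case. It thus stops being informative at $\sigma_1\approx R^2$.

Perturbation bounds for stress minimizers, which do not show how to find them, appear in [1]. General conditions for a zero duality gap near exact data are given in [7, 16]. Landscape theorems such as [10, 27] search in a higher dimension, mainly with complete data. We know of no published theorem that solves (1) globally on short-range networks over a quantified range of noise.

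**(d) Our approach and main contributions.** Errors of relative size $\sigma$ can force a mean squared relative residual of order $\sigma^2$ on every unfolded configuration. A fold across the network may relieve that residual, and it spoils only a fraction of order $R$ of the edges. This suggests a transition at $\sigma^2\approx R$. Under (2) and (3) we prove both sides of it.

- If $\alpha\le c\sqrt R$, then with high probability (1) has a unique solution, which can be computed in polynomial time. Its Root Mean Square Distance (RMSD) from $P$ is $O(\alpha)$. When $\sigma_2=0$ the statement is deterministic (Thm. 5.4).
- If $\sigma_1\ge C\sqrt R$, there are errors for which every optimal solution is wrong by at least $cR^2$ on some edge (Thm. 6.1).

The difficulty in the first statement is that the noise may carry far more energy than is needed to fold many small parts of the network. Comparing objective values with those of $P$ therefore does not confine the optimal solution to a region of convexity. We show instead that any configuration can be unfolded by changing it inside balls whose total surface area is bounded by its energy (Thm. 3.2). We also show that the residual at the unfolded stationary point cannot concentrate in such balls (Prop. 5.3).

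Several ideas come from elasticity. We rely on the rigidity theorem of Friesecke, James and Müller [13, 14], which was used in [8] to prove global minimality in lattice models. Thm. 3.2 is a nonlinear discrete counterpart, with reflections allowed, of the Korn inequalities for small jump sets in [5, 6]; see [11, 12] for related nonlinear estimates. The use of segments that avoid an interface, in both the domain and the image, comes from [9, 18]. Sect. 4 follows the compactness method of [2]. The square root scaling is familiar from atomistic fracture [4].

**(e) Organization of the paper.** Sect. 2 collects local estimates. Sect. 3 proves the rigidity estimate, and Sect. 4 treats the linearized problem. Sect. 5 gives the algorithm and proves that its output is globally optimal. Sect. 6 shows that the noise level is sharp, and Sect. 7 concludes.

## 2 Preliminaries

In this section we fix notation and record what the edges determine locally. We write $a\lesssim b$ for $a\le Cb$. Rigid motions include reflections.

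We may assume that $B(0,1)\subset\Omega_0$. Except in the statements of Thms. 5.4 and 6.1, we take $R$ as the unit of length and put
$$L:=1/R,\qquad\Omega:=L\Omega_0,\qquad\nu:=n/|\Omega|.$$
By (2), $L$ is large and $\delta$ is small. Also $\nu\gtrsim\delta^{-r}$, whence $\nu\ge\log n$. Functions on edges carry the inner product and norm
$$\langle a,b\rangle:=\nu^{-2}\sum_{(i,j)\in\mathcal B}a_{ij}b_{ij},\qquad \|a\|^2:=\langle a,a\rangle.$$
Problem (1) amounts to minimizing $F(X):=\|Y(X)-D\|^2$. For a field $v=(v_i)$ of vectors, let $(\mathcal Rv)_{ij}:=p_{ij}\cdot v_{ij}$.

For $x\in\Omega$ and $t\lesssim L$, the convex set $\Omega\cap B(x,t)$ contains a ball of radius $ct$. By evenness, unit balls contain $O(\nu)$ sensors, and every affine function $\varphi$ satisfies
$$\nu^{-1}\sum_{|p_i-x|\le1/4}|\varphi(p_i)|^2\gtrsim|\varphi(x)|^2+|\nabla\varphi|^2.\tag{4}$$
This inequality survives sufficiently small displacements of the points.

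Let $Z$ be a maximal $1$-separated subset of $\Omega$. Let $(\chi_z)_{z\in Z}$ be a smooth partition of unity on $\overline\Omega$, with $\chi_z$ supported in $B(z,2)$ and $|\nabla\chi_z|\lesssim1$. The *patch* at $z$ is $S_z:=\{i:|p_i-z|\le5\}$. With $\bar v_z$ the mean of $v$ on $S_z$, define
$$[v]_z^2:=\nu^{-1}\sum_{i\in S_z}|v_i-\bar v_z|^2,\qquad [v]_A^2:=\sum_{z\in Z\cap A}[v]_z^2,\qquad [v]:=[v]_\Omega.$$
Let $v^\flat$ equal $v_i$ on $V_i$, and let $\bar v:=\sum_z\chi_z\bar v_z$. Patches with $|z-z'|\le4$ share at least $c\nu$ sensors, so $|\bar v_z-\bar v_{z'}|\lesssim[v]_z+[v]_{z'}$. Hence
$$\int_{\Omega\cap B(x,t)}\big(|\nabla\bar v|^2+|v^\flat-\bar v|^2\big)\lesssim[v]^2_{B(x,t+2)}.\tag{5}$$

**Lemma 2.1** ([13, Thm. 3.1], [14, Thm. 6]) *Let $U\subset\mathbb R^r$ be a bounded Lipschitz domain. For each $u\in H^1(U;\mathbb R^r)$ there is $Q\in SO(r)$ with*
$$\int_U|\nabla u-Q|^2\le C(U)\int_U\operatorname{dist}^2(\nabla u,SO(r)).$$
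*The constant is invariant under dilations and is uniform over uniformly bi-Lipschitz equivalent domains.*

We call $\widehat X$ a *reference configuration* if $|\hat x_{ij}-p_{ij}|\le\tau_1$ on all edges, where $\tau_1$ is a small constant. For such $\widehat X$, put $d:=\widehat X-P$ and $\Phi(x):=x+\bar d(x)$. Then $|\nabla\Phi-I|\lesssim\tau_1$ and $|\Phi(p_i)-\hat x_i|\lesssim\tau_1$. Since $\Omega$ is convex, $\Phi$ is bi-Lipschitz with constants close to $1$.

Given any configuration $X$, let $\rho_z$ be a rigid motion, with linear part $Q_z$, that attains
$$e_z:=\min_\rho\ \nu^{-1}\sum_{i\in S_z}|x_i-\rho(\hat x_i)|^2.$$
Write $e(A):=\sum_{z\in Z\cap A}e_z$ and $E:=\|Y(X)-Y(\widehat X)\|^2$. Define a smooth map $u$ on $\Phi(\Omega)$ by
$$u(\Phi(x)):=\sum_z\chi_z(x)\rho_z(\Phi(x)).\tag{6}$$

**Lemma 2.2** *The following hold.*

*(i) $e_z$ is at most $C$ times the part of $E$ that comes from edges inside $B(z,6)$. In particular, $e(\Omega)\lesssim E$.*

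*(ii) If $|z-z'|\le4$, then $|\rho_z-\rho_{z'}|^2\lesssim e_z+e_{z'}$ within bounded distance of $\Phi(z)$. Moreover, $|\nabla u(\Phi(x))-Q_z|^2\lesssim e(B(z,5))$ for $x\in\Omega\cap B(z,2)$.*

*(iii) There is $c_*>0$ such that, if $|Y(X)_{ij}-Y(\widehat X)_{ij}|\le c_*$ on all edges, then $[X-Q\widehat X]^2\lesssim E$ for some $Q\in O(r)$.*

*(iv) For every field $v$ there is a skew matrix $A$ with $[v-AP]\lesssim\|\mathcal Rv\|$.*

**Proof.** (i) For $x\in\Omega$, the sensors in $B(x,1/2)$ form a clique. On it, let $W,\widehat W$ be the centered coordinate matrices of $X,\widehat X$, and let $G,\widehat G$ be their Gram matrices. By [25, Lemma 5.4],
$$\min_{Q\in O(r)}\|W-\widehat WQ\|_F^2\le\frac{\|G-\widehat G\|_F^2}{2(\sqrt2-1)\lambda_r(\widehat G)}.$$
Here $\lambda_r(\widehat G)\gtrsim\nu$ by (4). On the clique, $G-\widehat G=-J(Y(X)-Y(\widehat X))J/2$, where $J$ is the centering projection. This gives the asserted bound for a clique in place of a patch.

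A patch is covered by boundedly many such cliques, linked by steps of length at most $1/4$ between their centers. By (4) on the overlaps, their rigid motions agree up to the same error.

(ii) The first claim is (4) on $S_z\cap S_{z'}$. The second follows by differentiating (6) and using $\sum_z\nabla\chi_z=0$.

(iii) By (i), all $e_z$ are small. By (ii), all $Q_z$ then have the same determinant. Lemma 2.1 on $\Phi(\Omega)$ gives $\sum_z|Q_z-Q|^2\lesssim E$. Finally, $[X-Q\widehat X]_z^2\lesssim e_z+|Q_z-Q|^2$.

(iv) Apply (iii) to $\widehat X=P$ and $X=P+tv$, and let $t\to0$. Along a subsequence, $Q=I+tA+o(t)$ with $A$ skew. $\square$

Assign each edge, together with its reverse, to one patch containing both endpoints. This splits $\mathcal B$ into sets $\mathcal B_z$. For a symmetric edge function $\omega$, put
$$T^z_\omega(v,w):=\nu^{-2}\sum_{(i,j)\in\mathcal B_z}\omega_{ij}\,v_{ij}\cdot w_{ij},\qquad T_\omega:=\sum_zT^z_\omega.$$
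We will often use that $\nu^{-2}\sum_{i,j\in S_z}|v_{ij}|^2\lesssim[v]_z^2$.

**Lemma 2.3** *Suppose that $\alpha\le1$. With probability at least $1-1/(2n)$, and surely if $\sigma_2=0$, the following hold for all $z,i,v,w$:*
$$|T^z_\xi(v,w)|\lesssim\alpha[v]_z[w]_z,\tag{7}$$
$$\Big|\sum_j\xi_{ij}\Big|+\Big|\sum_j\xi_{ij}p_{ij}\Big|\lesssim\alpha\nu,\qquad\sum_j\xi_{ij}^2\lesssim\nu.\tag{8}$$
*The sums run over the neighbors of $i$.*

**Proof.** For $\xi'$ these bounds are immediate. For $\xi''$, (8) follows from the inequalities of Hoeffding and Bernstein and a union bound, since $\nu\ge\log n$.

The form $T^z_{\xi''}$ is $2\nu^{-2}$ times the Laplacian form of the weights $\xi''$ on $\mathcal B_z$. The diagonal entries of that Laplacian are $O(\sigma_2\sqrt{\nu\log n})$ by Hoeffding's inequality. Its off-diagonal part is a symmetric matrix of order $O(\nu)$ with independent sub-Gaussian entries, so it has norm $O(\sigma_2(\sqrt\nu+\sqrt{\log n}))$ [26, Cor. 4.4.8]. These estimates fail with probability at most $n^{-3}$, and $|Z|\lesssim n$. Since the form ignores constants, (7) follows. $\square$

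## 3 Rigidity in the Presence of Folds

Lemma 2.2(iii) is false without its smallness assumption. A fold through the middle of $\Omega$ has $E\approx L^{r-1}$, while $[X-Q\widehat X]^2\gtrsim L^r$ for every $Q$. In this section we find the correct substitute. We start with a ball whose energy is too small to pay for a fold across it.

**Lemma 3.1** *There is $c_1>0$ with the following property. Let $t\ge10$, let $u:B(0,t)\to\mathbb R^r$ be smooth, and put*
$$g(y):=\sup_{y'\in B(y,1)\cap B(0,t)}\operatorname{dist}(\nabla u(y'),O(r)),\qquad\varepsilon^2:=t^{-r}\int_{B(0,t)}g^2.$$
*If $\int g^2\le c_1t^{r-1}$, then some rigid motion $\rho$ satisfies $|u-\rho|\lesssim\varepsilon t$ on at least three quarters of $B(0,t/4)$.*

**Proof.** We will choose a small $\theta$, then a large $\Lambda$, and then $c_1$. Call a pair of points *good* if
$$\big|\,|u(y)-u(y')|-|y-y'|\,\big|\le2\Lambda\varepsilon t.$$
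We first show that most pairs in $B(0,t/4)$ are good.

We have $|u(y)-u(y')|\le|y-y'|+\int_{[y,y']}g$. The mean of this integral over all pairs is $O(t^{1-r}\int g)=O(\varepsilon t)$. Hence the required upper bound on $|u(y)-u(y')|$ fails for a fraction $O(1/\Lambda)$ of the pairs.

For the lower bound we lift straight segments from the image. Let
$$W:=\{y:\operatorname{dist}(\nabla u(y),O(r))<2\theta\},\qquad N:=\{y:g(y)>\theta\}.$$
Then $|N|\le c_1\theta^{-2}t^{r-1}$. For a unit vector $a$, let $\phi^a_q$ be the flow of $(\nabla u)^{-1}a$ on the open set $W$. Wherever it is defined,
$$u(\phi_q^a(y))=u(y)+qa.\tag{9}$$
Its speed is at most $\min\{1+4\theta,1+2g\}$. The map $\phi_q^a$ is injective, and differentiating (9) shows that its Jacobian is $1+O(\theta)$.

Choose $y\in B(0,t/4)$ and $a$ uniformly at random. Run the flow until time $t/2$, or until it ceases to exist. For small $\theta$ the path stays in $B(0,0.8t)$. A change of variables gives, for every measurable $h\ge0$,
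$$\mathbb E\int h(\phi_q^a(y))\,dq\lesssim t^{1-r}\int h.\tag{10}$$
If the flow ceases to exist, the path converges to a point $y_*\notin W$, and $B(y_*,1)\subset N$. Then either $y\in N$, or the path spends time at least $1/2$ in $N$. Apply (10) with $h=1_N$ and with $h=g$. Outside an event of probability $O(c_1\theta^{-2}+1/\Lambda)$, the flow exists up to time $t/2$ and
$$\int_0^{t/2}g(\phi_q^a(y))\,dq\le\Lambda\varepsilon t.$$
Let $\pi(y)$ be the fraction of directions $a$ for which this happens.

Let $A_y$ be the set of $y'\in W$ with
$$|y'-y|\le(1+4\theta)t/2\quad\text{and}\quad|y'-y|\le|u(y')-u(y)|+2\Lambda\varepsilon t.$$
It contains all the successful paths from $y$. By (9), $|u(A_y)|\ge\pi(y)|B(0,t/2)|$. Since $|\det\nabla u|\le(1+2\theta)^r$ on $W$, it follows that $|A_y|\ge(\pi(y)-C\theta)|B(0,t/2)|$.

The ball $B(y,(1+4\theta)t/2)$ contains $B(0,t/4)$, and it contains $A_y$ up to a null set. So $A_y$ misses a fraction $O(\theta+1-\pi(y))$ of $B(0,t/4)$. Altogether, the fraction of pairs that are not good is $O(\theta+1/\Lambda+c_1\theta^{-2})$, which we can make as small as we wish.

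Now choose $y_0,\dots,y_r$ at random within distance $t/(100r)$ of the origin and of the $r$ coordinate vectors of length $t/8$, respectively. With positive probability they are pairwise good, and three quarters of the points $y\in B(0,t/4)$ are good with all of them. Fix such a choice.

Let $M$ and $M'$ have columns $y_k-y_0$ and $u(y_k)-u(y_0)$. Then $|M^{-1}|\lesssim1/t$. Polarization gives $M'^TM'=M^TM+O(\varepsilon t^2)$, and so $M'=QM+O(\varepsilon t)$ for some $Q\in O(r)$. For each $y$ as above it also gives
$$M'^T(u(y)-u(y_0))=M^T(y-y_0)+O(\varepsilon t^2).$$
Since $|u(y)-u(y_0)|\lesssim t$, we conclude that $u(y)=u(y_0)+Q(y-y_0)+O(\varepsilon t)$. $\square$

**Theorem 3.2** *Let $\widehat X$ be a reference configuration, let $X$ be any configuration in $\mathbb R^r$, and let $E=\|Y(X)-Y(\widehat X)\|^2$. There are $Q\in O(r)$, a field $v$, and balls with centers in $\Omega$ and radii $\ell_m\ge1$, such that*
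$$[v]^2\lesssim E,\qquad\sum_m\ell_m^{r-1}\lesssim E,$$
*and $X=Q\widehat X+v$ on every patch $S_z$ whose center lies outside these balls.*

**Proof.** Put $K:=\operatorname{diam}\Omega_0+2$. We choose a small $\kappa\le1/(2K)$, then $s_0:=20/\kappa$, and then a small $c_2$. If $e(\Omega)\ge c_2(L/4)^{r-1}$, we take $v=0$ and one ball covering $\Omega$. So assume the opposite.

*Step 1: a local scale.* For $x\in\Omega$, let $m(x)$ be the supremum of those $\ell\ge s_0$ for which
$$e(B(x,K\ell))>c_2\ell^{r-1},\tag{11}$$
and let $m(x)=0$ if there is none. Then $m\le L/4$. Define
$$s(x):=\max\Big\{s_0,\ \sup_{y\in\Omega}\big(2m(y)-\kappa|x-y|\big)\Big\}.$$
This function is $\kappa$-Lipschitz and satisfies $m(x)<s(x)\le L/2$. Consequently
$$\varepsilon_x^2:=s(x)^{-r}e(B(x,Ks(x)))\le c_2/s(x).\tag{12}$$

Call $z$ *exceptional* if $s(p_i)>s_0$ for some $i\in S_z$. For each $y$ with $m(y)>0$, choose $\ell_y\ge\max\{s_0,m(y)/2\}$ satisfying (11) at $y$. The balls $B(y,5\ell_y/\kappa)$ cover the exceptional points. By Vitali's lemma, a disjoint subfamily covers them after dilation by $5$. For that subfamily, (11) gives $\sum\ell_y^{r-1}\le e(\Omega)/c_2\lesssim E$. The dilated balls are the balls of the theorem.

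*Step 2: a rigid motion at each point.* Write $s=s(x)$ and $x^\circ:=(1-s/L)x$. Since $\Omega$ is convex and contains $B(0,L)$, it contains $B(x^\circ,s)$. The image of this ball under $\Phi$ contains $B(\Phi(x^\circ),s/2)$.

By Lemma 2.2(ii) and (12), Lemma 3.1 applies on the latter ball to the map $u$ of (6). It gives a rigid motion $\rho^x$ with $|u-\rho^x|\lesssim\varepsilon_xs$ on three quarters of $B(\Phi(x^\circ),s/8)$.

Suppose that $|x'-x|\le4\kappa s$. The centers and radii of the two inner balls differ by $O(\kappa s)$. For small $\kappa$, the two sets on which $u$ is approximated therefore share a set of measure at least $cs^r$. An affine map is controlled by its values on such a set. Hence
$$|\rho^x-\rho^{x'}|+s|\nabla\rho^x-\nabla\rho^{x'}|\lesssim(\varepsilon_x+\varepsilon_{x'})s\quad\text{on }B(\Phi(x),s).\tag{13}$$

*Step 3: gluing.* Choose a maximal family of points $a_k\in\Omega$ for which the balls $B(a_k,\kappa s_k/8)$ are disjoint, where $s_k:=s(a_k)$. Since $s$ is $\kappa$-Lipschitz, the balls $B(a_k,\kappa s_k/2)$ cover $\Omega$, and the balls $B(a_k,Ks_k)$ have bounded overlap. Let $(\psi_k)$ be a smooth partition of unity with $\psi_k$ supported in $B_k:=B(a_k,\kappa s_k)$ and $|\nabla\psi_k|\lesssim1/s_k$.

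Write $\rho^k:=\rho^{a_k}$ and $Q^k:=\nabla\rho^k$. Let $\bar\varepsilon_k$ be the largest $\varepsilon_{a_l}$ with $|a_l-a_k|\le4\kappa s_k$. Bounded overlap gives
$$\sum_ks_k^r\bar\varepsilon_k^2\lesssim E.\tag{14}$$
Define
$$\tilde u(\Phi(x)):=\sum_k\psi_k(x)\rho^k(\Phi(x)),\qquad\tilde x_i:=\sum_k\psi_k(p_i)\rho^k(\hat x_i).$$
By (13), $|\nabla\tilde u-Q^k|\lesssim\bar\varepsilon_k$ on $\Phi(\Omega\cap B_k)$. By (12) and (13), all $Q^k$ have the same determinant when $c_2$ is small. Lemma 2.1 and (14) now give $Q\in O(r)$ with $\sum_ks_k^r|Q^k-Q|^2\lesssim E$.

If $z\in B_k$, the sensors of $S_z$ lie in $B(a_k,2\kappa s_k)$. By (13), the field
$$\tilde x_i-\rho^k(\hat x_i)=\sum_l\psi_l(p_i)(\rho^l-\rho^k)(\hat x_i)$$
oscillates by $O(\bar\varepsilon_k)$ on $S_z$. Thus $[\widetilde X-Q\widehat X]_z\lesssim\bar\varepsilon_k+|Q^k-Q|$. Each $B_k$ contains $O(s_k^r)$ points of $Z$, so
$$[\widetilde X-Q\widehat X]^2\lesssim E.\tag{15}$$

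*Step 4: restoring $X$.* If $s(p_i)=s_0$ and $\psi_k(p_i)\ne0$, then $s_k\le2s_0$. For such $k$, the convex set $\Omega\cap B(a_k,(K-1)s_k)$ has bounded diameter. It contains both $\Omega\cap B_k$ and $B(a_k^\circ,s_k)$. By Lemma 2.2(ii), $u$ and the nearby motions $\rho_z$ agree on its image under $\Phi$ up to $O(\varepsilon_{a_k})$. By Step 2, the affine map $\rho^k$ agrees with them to the same accuracy. Summing over $k$ yields
$$\nu^{-1}\sum_{s(p_i)=s_0}|x_i-\tilde x_i|^2\lesssim E.\tag{16}$$
Set $v_i:=x_i-Q\hat x_i$ if $s(p_i)=s_0$, and $v_i:=\tilde x_i-Q\hat x_i$ otherwise. Then $[v]^2\lesssim E$ by (15) and (16), and $X=Q\widehat X+v$ on every patch that is not exceptional. $\square$

## 4 A Decay Estimate for the Linearized Problem

In this section we show that a solution of the linearized problem cannot concentrate unless its data do. We begin with the continuum limit of $\mathcal R$; limits of this kind are known from nonlocal elasticity [21]. For symmetric $A$, let
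$$\mathbb CA:=\int_{|w|\le1}(w^TAw)\,ww^T\,dw.$$
This is a positive multiple of $2A+(\operatorname{tr}A)I$.

**Lemma 4.1** *Consider a sequence of networks with $\delta\to0$, points $x\in\Omega$, radii $\ell\to\infty$ with $\ell\le L$, and fields $v$ with $[v]^2_{B(x,\ell)}\lesssim\ell^r$. After passing to a subsequence and subtracting constants from $v$, the sets $U_\ell:=B(0,1/2)\cap(\Omega-x)/\ell$ converge to a convex set $U$. Moreover, there is $h\in H^1(B(0,1/2);\mathbb R^r)$, of norm $O(1)$, with the following properties.*

*(i) The functions $h_\ell(y):=v^\flat(x+\ell y)/\ell$ satisfy $\int_{U_\ell}|h_\ell-h|^2\to0$.*

*(ii) Let $A$ be a smooth symmetric matrix field with compact support in $B(0,1/2)$, and let $\omega^A_{ij}:=p_{ij}^TA((p_i-x)/\ell)\,p_{ij}$. Then*
$$\ell^{-r}\langle\omega^A,\mathcal Rv\rangle\to\int_U\mathbb CA:\nabla h.$$

**Proof.** The sets $U_\ell$ are convex and contain balls of a fixed radius. So a subsequence converges, and their Poincaré and extension constants are uniform. By (5), the functions $\bar v(x+\ell y)/\ell$, with their means removed, extend to a bounded sequence in $H^1(B(0,1/2))$. Rellich's theorem and (5) give $h$ and (i).

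For (ii), write the sum over $(i,j)$ as an integral over $(x',x'-w)\in V_i\times V_j$, and put $x'=x+\ell y$. The differences
$$q_\ell(y,w):=v^\flat(x')-v^\flat(x'-w)=\ell\big(h_\ell(y)-h_\ell(y-w/\ell)\big)$$
are bounded in $L^2(dy\,dw)$ over $y\in U_\ell$ and $|w|\le2$, wherever they are defined.

Replace $p_{ij}$ by $w$, the condition $|p_{ij}|\le1$ by $|w|\le1$, and $A((p_i-x)/\ell)$ by $A(y)$. Also discard the points $x'$ within distance $2$ of $\partial\Omega$. The factor multiplying $q_\ell$ is bounded, and it changes by $o(1)$ outside a set of measure $O(\delta+1/\ell)$. By the Cauchy–Schwarz inequality,
$$\ell^{-r}\langle\omega^A,\mathcal Rv\rangle=\iint_{|w|\le1}(w^TA(y)w)\,\big(w\cdot q_\ell(y,w)\big)\,dw\,dy+o(1).$$
By (i), $q_\ell\to(\nabla h)w$ in the sense of distributions in the interior of $U$. The $L^2$ bound turns this into weak convergence, which proves (ii). $\square$

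For $b=(b_z)_{z\in Z}$, define
$$\|b\|_{B}^2:=\sum_{z\in Z\cap B}b_z^2,\qquad\|b\|_M^2:=\sup_{x\in\Omega,\ \ell\ge1}\ell^{1/2-r}\|b\|^2_{B(x,\ell)}.$$
Let $[v]_M$ be the latter norm of the sequence $([v]_z)$.

**Proposition 4.2** *Suppose that $b\ge0$ and that $|\langle\mathcal Rv,\mathcal Rw\rangle|\le\sum_zb_z[w]_z$ for every field $w$. Then*
$$[v]_M\lesssim\|b\|_M+L^{1/4-r/2}[v].$$

**Proof.** Fix $x\in\Omega$ and write $B_t:=B(x,t)$. We first show that, for $10\le t\le cL$ and every constant vector $a$,
$$[v]^2_{B_t}\lesssim t^{-2}\nu^{-1}\sum_{p_i\in B_{3t}}|v_i-a|^2+\|b\|_{B_{3t}}^2.\tag{17}$$
We may take $a=0$. Denote the first term on the right by $I^2$. Let $\eta$ be a cutoff that equals $1$ on $B_{3t/2}$, vanishes outside $B_{2t}$, and is $2/t$-Lipschitz. With $\eta_i:=\eta(p_i)$, we have the identity
$$(\mathcal R(\eta v))_{ij}^2-(\mathcal Rv)_{ij}(\mathcal R(\eta^2v))_{ij}=(\eta_i-\eta_j)^2(p_{ij}\cdot v_i)(p_{ij}\cdot v_j).$$
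Also $[\eta^2v]\lesssim[\eta v]+I$. Therefore
$$\|\mathcal R(\eta v)\|^2\lesssim\|b\|_{B_{3t}}([\eta v]+I)+I^2.$$
The field $\eta v$ vanishes on a fixed fraction of the patches. On those patches Lemma 2.2(iv) bounds the skew matrix that it provides, and so $[\eta v]\lesssim\|\mathcal R(\eta v)\|$. This proves (17).

Next we claim that there are $\theta,c_0\in(0,1/20)$ such that, whenever $\delta\le c_0$ and $1/c_0\le\ell\le c_0L$,
$$\|b\|_{B_\ell}\le c_0[v]_{B_\ell}\quad\Longrightarrow\quad[v]^2_{B_{\theta\ell}}\le\theta^{r-1/2}[v]^2_{B_\ell}.\tag{18}$$
Fix $\theta$, and suppose that (18) fails along a sequence with $c_0\to0$. Normalize so that $[v]^2_{B_\ell}=\ell^r$, and apply Lemma 4.1. Since $\ell/L\to0$ and $\partial\Omega_0$ is $C^2$, the set $U$ is either $B(0,1/2)$ or its intersection with a half-space whose closure contains $0$.

For $\varphi\in C_c^\infty(B(0,1/2);\mathbb R^r)$, test with $w_i:=\ell\varphi((p_i-x)/\ell)$. Then $\mathcal Rw=\omega^A+O(1/\ell)$ with $A=\operatorname{sym}\nabla\varphi$, and $\sum_zb_z[w]_z=o(\ell^r)$. Hence
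$$\int_U\mathbb C(\operatorname{sym}\nabla\varphi):\nabla h=0.$$
Thus $h$ is a weak solution of a Lamé system with constant positive coefficients, with zero traction on the flat part of $\partial U$. The interior and boundary estimates for this system [20, Thms. 4.16 and 4.18, Ch. 10] give
$$\sup_{U\cap B(0,1/4)}|\nabla h|\lesssim\|h\|_{H^1(U)}\lesssim1.$$
Use (17) with $t=\theta\ell$ and $a=\ell h(0)$, together with Lemma 4.1(i). We obtain $\limsup\ell^{-r}[v]^2_{B_{\theta\ell}}\le C\theta^r$, with $C$ independent of $\theta$. This is a contradiction if $C\sqrt\theta<1$, and (18) follows.

Finally, put $\Psi(\ell):=\ell^{1/2-r}[v]^2_{B_\ell}$. Whether or not the hypothesis of (18) holds,
$$\Psi(\theta\ell)\le\max\{\Psi(\ell),C\|b\|_M^2\}\qquad(1/c_0\le\ell\le c_0L).$$
For $\ell\ge c_0L$ we have $\Psi(\ell)\lesssim L^{1/2-r}[v]^2$. Iterate downward from $c_0L$. Every radius in $[1,c_0L]$ lies within a constant factor below one of the radii reached, so the result follows. $\square$

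## 5 A Convex Approach for (1)

In this section we assume that $\alpha\sqrt L$ is sufficiently small and that the bounds of Lemma 2.3 hold. We first estimate all edge vectors in a common frame. We then minimize $F$ over a convex set around those estimates. Finally, we compare the minimizer with every other configuration.

### 5.1 Initialization by Shortest Paths

The algorithm is given $R$ and $\Omega_0$. It uses a large constant $C_1$, a small constant $\tau$, and $\lambda:=c_3/\log L$, where the constant $c_3$ is much smaller than $\tau$. We set $D_{ii}:=0$.

**Algorithm 5.1**

(S.1) Let $N_i$ consist of $i$ and its neighbors, and let $A_i:=\{k:|N_i\triangle N_k|\le\lambda\nu\}$. If all off-diagonal pairs in $A_i\times A_j$ are edges, let $\bar D_{ij}$ be the mean of $D$ over $A_i\times A_j$, and join $i$ to $j$ by a link of length $(\bar D_{ij}+C_1\lambda)_+^{1/2}$. Compute the shortest path distances $\tilde d$ along these links.

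(S.2) For a sensor $i$, put $\Gamma(j,k):=(\tilde d_{ij}^2+\tilde d_{ik}^2-\tilde d_{jk}^2)/2$. Among the sensors with $\tilde d_{ij}\le t$, choose landmarks $j_1,\dots,j_r$ maximizing $\det G$, where $G:=(\Gamma(j_k,j_l))_{k,l}$. The *chart* $(i,t)$ assigns to each of these sensors $j$ the vector $y_j:=G^{-1/2}(\Gamma(j_k,j))_{k=1}^r$.

(S.3) Let $t_0$ be the least power of $2$ above $2\operatorname{diam}\Omega$. For each $i$, start from the chart $(1,t_0)$ and pass through the charts $(i,t)$ for $t=t_0,t_0/2,\dots,2$. Transform each by the orthogonal matrix that best fits its landmark vectors $y_{j_k}-y_i$ to the corresponding vectors of the preceding, already transformed, chart. From the last chart, set $g_{ij}:=y_i-y_j$ for $(i,j)\in\mathcal B$.

(S.4) Put $M(X):=\nu^{-2}\sum_{\mathcal B}x_{ij}g_{ij}^T$. Working modulo translations, solve
$$\min\ F(X)\quad\text{s.t.}\quad M(X)=M(X)^T,\qquad|x_{ij}-g_{ij}|\le\tau\ \text{ for }(i,j)\in\mathcal B.\tag{19}$$

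The alignment across scales in (S.3) follows John's analysis of rotation and strain [19].

**Lemma 5.2** *With probability at least $1-1/(2n)$, and surely if $\sigma_2=0$, there is $Q\in O(r)$ such that $|g_{ij}-Qp_{ij}|\le\tau/4$ on all edges and $M(QP)$ is symmetric.*

**Proof.** For $x,x+h\in\Omega$, the volume of $\Omega\cap(B(x,1)\triangle B(x+h,1))$ is comparable to $\min\{|h|,1\}$. The upper bound is clear. For the lower bound, note that $\Omega$ contains a cone at $x$ of fixed aperture and height $3$. Along a direction $a$ in this cone, the two balls end at radii $1$ and $1+a\cdot h+O(|h|^2)$. Integrating over $a$ settles small $h$. The remaining $|h|\le2$ follow by compactness, and $|h|>2$ is trivial.

By (2), $\delta$ is much smaller than $\lambda$. Hence $A_i$ contains the sensors in $B(p_i,c\lambda)$ and none outside $B(p_i,C\lambda)$. In particular, $|A_i|\gtrsim\nu\lambda^r$. By Hoeffding's inequality, with the stated probability every link satisfies
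$$\big|\bar D_{ij}-|p_{ij}|^2\big|\lesssim\lambda+\alpha\lambda^{-r}\lesssim\lambda.$$
For a suitable $C_1$, every link is thus at least as long as the true distance. All pairs at distance at most $3/4$ are linked. Divide a segment of length at least $1/2$ into steps with lengths in $[1/4,1/2]$, and move each division point by at most $\delta$ to a sensor. For shorter segments use the direct link. This gives
$$|p_{ij}|\le\tilde d_{ij}\le(1+C\lambda)|p_{ij}|+C\sqrt\lambda.$$

Put $\gamma_t:=\lambda+\sqrt\lambda/t$. In the chart $(i,t)$ we have $\Gamma(j,k)=p_{ji}\cdot p_{ki}+O(\gamma_tt^2)$. Since $\Omega\cap B(p_i,t/2)$ contains a ball of radius $ct$, the maximal determinant is at least $ct^{2r}$. The eigenvalues of $G$ are therefore positive and comparable to $t^2$. It follows that $y_j=Q_{i,t}\,p_{ji}+O(\gamma_tt)$ for an orthogonal matrix $Q_{i,t}$.

After alignment, consecutive matrices $Q_{i,t}$ differ by $O(\gamma_t)$. Since $\sum_t\gamma_t\lesssim c_3+\sqrt\lambda$, we obtain $|g_{ij}-Q_{1,t_0}p_{ij}|\lesssim c_3+\sqrt\lambda$.

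Finally, let $Q\in O(r)$ minimize $\sum_{\mathcal B}|g_{ij}-Qp_{ij}|^2$. The optimality condition says that $M(QP)$ is symmetric. By (4), $|Q-Q_{1,t_0}|\lesssim c_3+\sqrt\lambda$. Small $c_3$ and large $L$ complete the proof. $\square$

We change the output frame so that $Q=I$. Then $P$ is feasible for (19).

### 5.2 The Convex Subproblem

**Proposition 5.3** *The function $F$ is strongly convex on the feasible set of (19). Its minimizer $\widehat X=P+\hat v$ is an unconstrained stationary point of $F$, and*
$$[\hat v]\lesssim\alpha L^{r/2},\qquad[\hat v]_M+\max_{\mathcal B}|\hat v_{ij}|\lesssim\alpha L^{1/4}.\tag{20}$$

**Proof.** A feasible $X$ has $|x_{ij}-p_{ij}|\le2\tau$ on the edges. By (4), for small $\tau$,
$$A:(AM(X))\gtrsim L^r|A|^2\quad\text{for all skew }A.\tag{21}$$
Let $\mathcal V:=\{w:M(w)=M(w)^T\}$. For $w\in\mathcal V$, take $A$ from Lemma 2.2(iv). Since $A:M(w)=0$, (21) gives
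$$L^r|A|\lesssim|M(w-AP)|\lesssim L^{r/2}[w-AP].$$
Hence
$$[w]\lesssim\|\mathcal Rw\|\qquad(w\in\mathcal V).\tag{22}$$
By (7) and (22), for feasible $X$ and $w\in\mathcal V$,
$$\nabla^2F(X)[w,w]=8\|(x_{ij}\cdot w_{ij})\|^2-4T_{D-Y(X)}(w,w)\ge4\|\mathcal Rw\|^2-C(\tau+\alpha)[w]^2\gtrsim[w]^2.$$
This is strong convexity modulo translations.

Suppose now that the minimizer $X=P+v$ satisfies all inequalities in (19) strictly. Then $\nabla F(X)$ vanishes on $\mathcal V$. By invariance it also vanishes on the fields $AX$ with $A$ skew. By (21), these fields and $\mathcal V$ span all fields. Thus $X$ is stationary, that is,
$$\sum_j\omega_{ij}x_{ij}=0\quad\text{for all }i,\qquad\omega_{ij}:=\xi_{ij}-2(\mathcal Rv)_{ij}-|v_{ij}|^2.\tag{23}$$
Pair (23) with a field $w$ and use (7). This gives
$$|\langle\mathcal Rv,\mathcal Rw\rangle|\lesssim\sum_z(\alpha+\tau[v]_z)[w]_z.$$
Taking $w=v$ and using (22), we get $[v]\lesssim\alpha L^{r/2}$. Prop. 4.2 then yields $[v]_M\lesssim\alpha L^{1/4}+\tau[v]_M$. Hence $[v]_M\lesssim\alpha L^{1/4}$, and the same bound holds for each $[v]_z$.

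It remains to bound $\mu:=\max_{\mathcal B}|v_{ij}|$. Given $i$, take $z\in Z$ with $|z-p_i|\le1$, and insert $v_{ij}=(v_i-\bar v_z)-(v_j-\bar v_z)$ in (23). By (4), $\nu^{-1}\sum_jp_{ij}p_{ij}^T\succeq cI$. By (8) and the Cauchy–Schwarz inequality,
$$|v_i-\bar v_z|\lesssim[v]_z+\alpha+\alpha|v_i-\bar v_z|+\mu^2.$$
Means on neighboring patches differ by $O(\alpha L^{1/4})$. Hence $\mu\lesssim\alpha L^{1/4}+\tau\mu$, which proves (20) in this case. In particular, $|x_{ij}-g_{ij}|\le\tau/2$.

To remove the supposition, replace $\xi$ by $t\xi$ for $0\le t\le1$, keeping the feasible set fixed. The unique minimizer depends continuously on $t$ and equals $P$ at $t=0$. We have just shown that $\max|x_{ij}-g_{ij}|$ never lies in $(\tau/2,\tau)$. It is therefore at most $\tau/2$ at $t=1$. $\square$

### 5.3 Global Optimality

We state the main result in the original units.

**Theorem 5.4** *Let $r\ge2$, and let $\Omega_0$ be a bounded open convex set with $C^2$ boundary. There are $c,C>0$ with the following property. Assume (2), (3) and*
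$$\alpha\le c\sqrt R.$$
*Then, with probability at least $1-1/n$, and surely if $\sigma_2=0$, the following hold.*

*(i) Problem (1) has exactly one optimal solution $\widehat Y$, and*
$$f(Y)-f(\widehat Y)\ge\|H\circ(Y-\widehat Y)\|_F^2/4\qquad\text{for all }Y\in\mathcal E^n(r).$$

*(ii) $\widehat Y=Y(\widehat X)$, where $\widehat X$ is the output of Alg. 5.1. It can be computed to accuracy $\epsilon$ in a number of real arithmetic operations polynomial in $n$ and $\log(1/\epsilon)$.*

*(iii) After a rigid motion,*
$$\Big(\frac1n\sum_i|\hat x_i-p_i|^2\Big)^{1/2}\le C\alpha,\qquad\max_{\mathcal B}|\hat x_{ij}-p_{ij}|\le C\alpha R^{3/4}.$$

**Proof.** We again take $R$ as the unit of length. By (20), $\widehat X$ is a reference configuration. Let $\omega:=D-Y(\widehat X)$ and $b_z:=\alpha+[\hat v]_z$. We have $|\omega_{ij}-\xi_{ij}|\lesssim|\hat v_{ij}|$. By (7) and (20), for all fields $w$ and all $Q'\in O(r)$,
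$$|T^z_\omega(w,w)|\lesssim\alpha L^{1/4}[w]_z^2,\qquad|T^z_\omega(Q'\widehat X,w)|\lesssim b_z[w]_z.\tag{24}$$
Since $\operatorname{diam}\Omega\lesssim L$, (20) also gives
$$\|b\|^2_{B(x,\ell)}\lesssim\alpha^2L\,\ell^{r-1}\qquad(x\in\Omega,\ \ell\ge1).\tag{25}$$

Let $X$ be any configuration and $E:=\|Y(X)-Y(\widehat X)\|^2$. Take $Q$, $v$ and the balls from Thm. 3.2, and let $Z'$ be the set of points of $Z$ inside those balls. Stationarity gives $T_\omega(Q\widehat X,v)=0$. Therefore
$$F(X)-F(\widehat X)=E-2\sum_z\Delta_z,$$
where
$$\Delta_z:=T^z_\omega(X,X)-T^z_\omega(\widehat X,\widehat X)-2T^z_\omega(Q\widehat X,v).$$

If $z\notin Z'$, then $X=Q\widehat X+v$ on $S_z$, and so $\Delta_z=T^z_\omega(v,v)$.

If $z\in Z'$, put $w:=X-\rho_z(\widehat X)$, so that $[w]_z^2\le e_z$. Then
$$\Delta_z=2T^z_\omega(Q_z\widehat X,w)+T^z_\omega(w,w)-2T^z_\omega(Q\widehat X,v).$$
By (25) and Thm. 3.2,
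$$\sum_{z\in Z'}b_z^2\lesssim\alpha^2L\sum_m\ell_m^{r-1}\lesssim\alpha^2LE.$$
Now (24), the Cauchy–Schwarz inequality and $\sum_z(e_z+[v]_z^2)\lesssim E$ give
$$\sum_z|\Delta_z|\lesssim\alpha L^{1/4}E+(\alpha^2LE)^{1/2}E^{1/2}\lesssim\alpha\sqrt L\,E.$$
For small $\alpha\sqrt L$ we conclude that $F(X)-F(\widehat X)\ge E/2$. If $E=0$, then $X$ is a rigid motion of $\widehat X$ by Lemma 2.2(iii). This proves (i).

For fixed $r$, steps (S.1)–(S.3) take polynomial time. Within $\mathcal V$ modulo translations, the feasible set of (19) contains a ball of radius $\tau/4$ and has polynomially bounded diameter. By (5) and Poincaré's inequality,
$$\min_a\ \nu^{-1}\sum_i|w_i-a|^2\lesssim L^2[w]^2.\tag{26}$$
So the modulus of strong convexity of $F$ is at least an inverse polynomial in $n$. The ellipsoid method now gives (ii). Part (iii) follows from (20) and (26). $\square$

We add two remarks on Thm. 5.4.

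(i) The RMSD has the best possible order in $\sigma_1$. As observed in [17], the data $D=(1+\sigma_1)Y(P)$ are fitted exactly by a dilation of $P$.

(ii) Independent errors of constant relative size $\sigma_2$ are covered as soon as $nR^{r+1}\ge C\sigma_2^2\log n$.

## 6 Breakdown above the Threshold

In this section we show that the restriction to order $\sqrt R$ belongs to problem (1) itself. Call $Y\in\mathcal E^n(r)$ *faithful* if
$$\big|Y_{ij}-|p_{ij}|^2\big|\le c_*R^2\quad\text{on all edges},$$
where $c_*$ is the constant of Lemma 2.2(iii). The solution in Thm. 5.4 is faithful with room to spare, since its errors on edges are $O(R^{9/4})$.

**Theorem 6.1** *There are $c,C>0$ with the following property. Assume (2), and let $C\sqrt R\le\sigma_1\le c$. Then there are data (3) with $\sigma_2=0$ for which no optimal solution of (1) is faithful. Moreover, every faithful $Y$ satisfies*
$$f(Y)\ge c\,(\sigma_1^2/R)\,v_p.$$

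**Proof.** We take $R$ as the unit of length and write coordinates as superscripts. Let $t$ be a small constant multiple of $\sigma_1$. Define a fold and a slight bending by
$$\Pi(x):=(x^{(1)},|x^{(2)}|,x^{(3)},\dots,x^{(r)}),$$
$$\Theta(x):=x+\frac tL\Big(-x^{(1)}x^{(2)},\ \tfrac12(x^{(1)})^2,\ 0,\dots,0\Big),$$
and put $x'_i:=\Theta(\Pi(p_i))$. On edges that cross the hyperplane $x^{(2)}=0$, let $D_{ij}:=|p_{ij}|^2$. On all other edges, let $D_{ij}:=|x'_{ij}|^2$. There are $O(\nu^2L^{r-1})$ crossing edges, and $X'$ has a bounded residual on each. Hence
$$\min F\le F(X')\lesssim L^{r-1}.\tag{27}$$
The symmetric part of $\nabla\Theta-I$ has a single nonzero entry, namely $-tx^{(2)}/L$ in position $(1,1)$. Thus, on every edge,
$$\xi_{ij}=-\frac{2t}{L}\,|p_i^{(2)}|\,(p_{ij}^{(1)})^2+O(t^2+t/L).\tag{28}$$
In particular, $|\xi_{ij}|\le\sigma_1$ by the choice of $t$.

We claim that $F(X)\gtrsim t^2L^r$ whenever $Y(X)$ is faithful, $t$ is small and $L$ is large. Otherwise there is a sequence of faithful examples with $t\to0$, $L\to\infty$ and $F(X)=o(t^2L^r)$. By (2), $\delta\to0$ along it. We have $\|Y(X)-Y(P)\|^2\lesssim t^2L^r$. By Lemma 2.2(iii), after an orthogonal transformation, $X=P+tv$ with $[v]^2\lesssim L^r$. Apply Lemma 4.1 with $x=0$ and $\ell=L$, so that $U=B(0,1/2)$.

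Take $\varphi\in C_c^\infty(U)$ with $\varphi\ge0$ and $\varphi(0)>0$. Choose the field $A$ so that $\mathbb CA$ has the leading block
$$\begin{bmatrix}\partial_2^2\varphi&-\partial_1\partial_2\varphi\\-\partial_1\partial_2\varphi&\partial_1^2\varphi\end{bmatrix}$$
and is zero elsewhere. This field is divergence free, so Lemma 4.1(ii) gives $\langle\omega^A,\mathcal Rv\rangle=o(L^r)$. Hence
$$\langle\omega^A,Y(X)-Y(P)\rangle=2t\langle\omega^A,\mathcal Rv\rangle+O(t^2L^r)=o(tL^r).$$
On the other hand, (28) and evenness give
$$\frac{\langle\omega^A,\xi\rangle}{tL^r}\to-2\int|y^{(2)}|\,\partial_2^2\varphi\,dy=-4\int_{y^{(2)}=0}\varphi\ne0.$$
So $|\langle\omega^A,Y(X)-D\rangle|\gtrsim tL^r$. Since $\|\omega^A\|^2\lesssim L^r$, this contradicts $F(X)=o(t^2L^r)$ and proves the claim.

The lower bound just proved exceeds the upper bound (27) by a factor of order $t^2L$, which is of order $\sigma_1^2/R$. Both assertions follow when $C$ is large. $\square$

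## 7 Conclusion

For evenly spread sensors in a smooth convex domain, the weighted problem (1) changes character at worst-case relative noise of order $\sqrt R$. Below that level its solution is unique and locally accurate, and it is the minimizer of a convex program built from shortest paths. Above that level the data may reward a gross local distortion, so that every locally accurate configuration is suboptimal.

Some limits of these results should be noted. The constants are not explicit. Smoothness of the boundary is used in Prop. 4.2, so domains with corners are not covered, and we have not treated anchors. Thm. 6.1 concerns worst-case errors and local accuracy. It does not show that (1) becomes NP-hard above the threshold, that the RMSD becomes large there, or that the range obtained for independent errors is the best possible. We leave these questions open.
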